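\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\cO}{{\cal O}}
\newcommand{\cI}{{\cal I}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cL}{{\cal L}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sect}[1]{\bigskip\noindent{\bf #1} :\par\nobreak\medskip}
\newcommand{\stat}[1]{\medskip\noindent{\bf #1}: }
\newcommand{\pf}{\medskip\noindent{\it Proof}: }
\newcommand{\step}[1]{\medskip\noindent$\bullet$ \ STEP #1: }
\newcommand{\QED}{\par\nobreak\hfill Q.E.D.\par\medskip}
\title{ANALYTICITY AND FINITE DETERMINACY OF \\ NON-RESONANT LINEAR MULTIDIMENSIONAL SYSTEMS \\ WITH ADMISSIBLE SYMBOL}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\sect{ABSTRACT}

J.-F. Pommaret has proposed to extend Macaulay's theory of unmixed ideals to linear systems of partial differential equations with variable coefficients. We ask how variable the coefficients of such a system can be. We consider formally integrable systems of constant rank whose symbol module at one point is {\it admissible}: it is pure, it satisfies Serre's condition $S_2$, its annihilator is radical, and its endomorphisms of degree one are exactly the linear forms. A covector $\eta$ is called {\it resonant} if the complex characteristic cone $V$ meets $V+\eta$ in codimension at most one in $V$.

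The {\it first result} is that a real smooth system of this kind with no non-zero real resonance becomes analytic after a local change of variables and unknowns. The system need not be elliptic.

The {\it second result} is that, when there is no non-zero complex resonance, finitely many Taylor coefficients at the point determine the system up to local equivalence. Both results apply to $r\geq 2$ compatible equations for one unknown in $n\geq r+3$ variables, with general symbols of orders $2\leq a_1\leq\dots\leq a_r$ and $a_2\geq 3$.

The {\it third result} concerns systems for one unknown whose symbol ideal is that of a sufficiently high Veronese embedding of a smooth projective variety of dimension at least two. These are locally equivalent to systems with constant coefficients, and therefore have a relative parametrization.

\sect{KEY WORDS}

\noindent Formal integrability, pure module, characteristic variety, extension module, resonance, analyticity, finite determinacy, commuting operators, relative parametrization.

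\sect{1) INTRODUCTION}

Let $D$ be the ring of linear differential operators in $n$ independent variables, and let $M$ be the differential module defined by a formally integrable system with $m$ unknowns. Freezing the top order terms of all the equations at the origin gives a graded module $G$ over the polynomial ring in $\chi_1,\dots,\chi_n$, called the {\it symbol module}. Its support is the {\it characteristic cone} $V\subset\CC^n$. We denote the codimension of $V$ by $r$.

For constant coefficients, the study of $M$ belongs to the commutative algebra founded by Macaulay ([10]). In ([16]), Pommaret sets out to carry this theory over to variable coefficients. He replaces unmixed ideals by $r$-pure modules and looks for a {\it relative parametrization}, that is, an embedding of $M$ into an $r$-pure module having a free resolution of length $r$.

This programme raises a prior question: {\it which pure systems with variable coefficients exist?} The coefficients of a single equation are arbitrary functions. For $r\geq 2$, formal integrability is a nonlinear overdetermined system for the coefficients, and it is not clear how much freedom it leaves. In the examples of ([16]) with variable coefficients, $V$ is a linear space. The next two examples show what can happen otherwise. The assertions made about them are proved in sections 4 and 5.

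\stat{Example 1.1} Let $n\geq5$, let $\lambda_1,\dots,\lambda_n$ be distinct real numbers and set $T_i=d_i^2+u_i(x^i)$. The two equations $\sum T_iy=0$, $\sum\lambda_iT_iy=0$ are compatible for all smooth functions $u_i$ of one variable. Even the full Taylor series of the coefficients does not determine this system up to equivalence.

\stat{Example 1.2} Still with $n\geq 5$, consider two compatible equations of orders $3$ and $4$ for one unknown, with general symbols at the origin. Some of these systems have non-constant coefficients in every coordinate system. Nevertheless, no arbitrary function survives: each such system is analytic in suitable variables and is determined by finitely many numbers.

\medskip
The difference between the two examples can be read on $V$. We call $\eta\in\CC^n$ {\it resonant} if
\[ \dim\,\big(V\cap(V+\eta)\big)\ \geq\ \dim V-1 . \]
The expected codimension of this intersection in $V$ is $r$, so resonance is the rule for $r=1$ and an excess intersection for $r\geq2$. We assume that $G$ is {\it admissible} in the sense of the abstract (Definition 3.1). This holds, for instance, for every reduced complete intersection with one unknown and no first order equation. All systems are formally integrable and of constant rank, and all statements are local. We prove the following.

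\medskip\noindent
$\bullet$ If no real $\eta\neq0$ is resonant, every real smooth system with symbol $G$ is equivalent to an analytic one (Theorem 5.1). If the system is also elliptic, its Janet sequence is therefore locally exact on smooth sections (Corollary 5.2).

\medskip\noindent
$\bullet$ If no complex $\eta\neq0$ is resonant, a system with symbol $G$ is determined up to equivalence by a finite jet of its coefficients at the origin (Theorem 5.3). This covers general complete intersections of orders $2\leq a_1\leq\dots\leq a_r$ with $r\geq2$, $a_2\geq3$ and $n\geq r+3$, and in particular the systems defined by commuting operators with such symbols (Corollary 5.4).

\medskip\noindent
$\bullet$ If $G$ is the coordinate ring of a sufficiently high Veronese embedding of a smooth connected projective variety of dimension at least $2$, every system with symbol $G$ is equivalent to its frozen principal part (Theorem 5.5). Macaulay's theory then gives a relative parametrization (Corollary 5.6).

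\medskip
The hypotheses on the symbol are made {\it at one point only}. We do not claim to construct a relative parametrization for every pure module with variable coefficients.

Let us indicate the earlier work on which we draw. The model for Theorem 5.1 is the Newlander--Nirenberg theorem, and the Cauchy--Riemann system in at least two complex variables satisfies our hypotheses. We choose coordinates by solving an auxiliary elliptic system, which is Malgrange's method for almost complex structures and elliptic Lie equations ([11],[12]; compare [4]). Here there is no transitive model, the symbol may vary from point to point, and it is the integrability conditions which are shown to be elliptic modulo equivalence.

Resonance varieties are used by Zakharov and Schulman ([18]) to test nonlinear wave equations for integrability. Kruglikov and Lychagin ([8]) write down the compatibility conditions of a complete intersection, whereas our results concern the solutions of these conditions. For fields of cones, Merkulov ([13]) describes torsion and curvature by cohomology groups of the kind met in Proposition 3.6, and Fu and Hwang ([6]) prove flatness theorems for isotrivial fields of complete intersection type. These are the closest predecessors of Theorem 5.5, which deals with the whole system, lower order terms included.

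Section 2 expresses formal integrability as one explicit quadratic equation for the coefficients. Section 3 shows, by a vanishing of extension modules, that the linearization of this equation is exact at every non-resonant covector, and studies two families of symbols. Section 4 gives examples which explain the hypotheses. Section 5 contains the main theorems.

\sect{2) TOOLS FROM SYSTEM THEORY}

Let $k=\RR$ or $\CC$. Let $\cO$ be the ring of germs at $0\in k^n$ of smooth or of analytic functions when $k=\RR$, and of holomorphic functions when $k=\CC$. Set $D=\cO[d_1,\dots,d_n]$ and $S=k[\chi_1,\dots,\chi_n]$, and let $e_1,\dots,e_m$ be the standard basis of $S^m$. Writing coefficients on the left identifies $D^m$ with $\cO\otimes_kS^m$. Left multiplication by $d_i$ then becomes $\chi_i+\partial_i$.

\stat{DEFINITION 2.1} A {\it system} will always mean a germ of a formally integrable linear system of constant rank with no zero order equation. Thus we have vector sub-bundles $R_j\subset J_j(E)$, where $E$ is trivial of rank $m$ and $R_0=E$. Each projection $R_{j+1}\rightarrow R_j$ is onto, and $R_{j+1}$ is contained in the first prolongation of $R_j$, with equality for large $j$.

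We denote by $\cI_j\subset D^m$ the $\cO$-module of equations of $R_j$, so that $d_i\cI_j\subset\cI_{j+1}$. The parts of order $j$ of these equations, evaluated at $0$, form a subspace $I_j\subset S^m_j$. The {\it symbol} of the system is the graded $S$-module $G=S^m/I$, where $I=\oplus I_j$.

Two systems are {\it equivalent} if they are related by an invertible transformation $\varphi=(X,A)$ with entries in $\cO$, acting by $y(x)=A(x)\,\bar y(X(x))$.

\medskip
We now fix $G$. Choose $q\geq1$ such that $I$ has generators and relations in degrees $\leq q$. Since the ranks are constant, a system with symbol $G$ is determined by $\cI_q$. Choose also a graded vector space complement $S^m=I\oplus B$. We write $u=u_I+u_B$ accordingly and identify $B$ with $G$. Set
\[ C=\bigoplus_{s=0}^qC_s,\qquad C_s=\bigoplus_{j\leq q}hom_k(I_j,B_{j-s}). \]
We give {\it weight} $s$ to the components $c_s$ of a function $c$ with values in $C$, and each derivative raises the weight by $1$. An expression is {\it isobaric} if all its terms have the same weight.

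\stat{PROPOSITION 2.2} For every system with symbol $G$ there is a unique $c\in\cO\otimes C$ such that $f+c(f)\in\cI_j$ for all $f\in I_j$ and $j\leq q$. These equations span $\cI_q$, we have $c_0(0)=0$, and
\begin{equation}
\partial_ic(f)+(\chi_ic(f))_B-c(\chi_if)=c\big((\chi_ic(f))_I\big),\qquad f\in I_j,\ \ j<q,\ \ 1\leq i\leq n.
\end{equation}

\pf The projection $\cI_j\rightarrow\cO\otimes I_{\leq j}$ is a map between free modules of the same rank. It is injective at $0$, because the leading part at $0$ of an equation lies in $I$. Hence it is an isomorphism. This gives $c$ and shows that $c_0(0)=0$.

Every $u\in\cI_q$ therefore satisfies $u_B=c(u_I)$, where $c$ is extended $\cO$-linearly. Equation (1) is this relation for
\[ u=d_i(f+c(f))=\chi_if+\chi_ic(f)+\partial_ic(f). \]
\QED

We call $c$ the {\it coefficient vector} of the system. The value $c=0$ gives the constant coefficient system $\cO\otimes I$, which we call the {\it frozen system}. We abbreviate (1) as
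\[ \cL c=Q(c,c). \]
Here $Q$ is a constant bilinear map, and $\cL$ is the constant coefficient operator given in $\cO\otimes G$ by
\[ (\cL c)(i,f)=(\chi_i+\partial_i)c(f)-c(\chi_if). \]
The component of (1) in $B_{j+1-t}$ is isobaric of weight $t$, with $0\leq t\leq q$.

We turn to transformations. Give weight $-1$ to $X$ and weight $0$ to $A$. The variables of weight zero are then the Jacobian matrix $\partial X$, the matrix $A$ and $c_0$. We call $(\partial X,A,c_0)=(id,id,0)$ their {\it base value}. Near this value the equations of the transformed system are still of the form $f+c^\varphi(f)$, and $c^\varphi$ satisfies (1), even if $c_0^\varphi$ does not vanish at the origin.

\stat{PROPOSITION 2.3} We have
\begin{equation}
c^\varphi_s(X(x))=\Psi_s\big(c(x),\partial_\mu X(x),\partial_\nu A(x)\big),\qquad |\mu|\geq1,\ \ |\nu|\geq 0,
\end{equation}
where $\Psi_s$ is isobaric of weight $s$. It is polynomial in the variables of positive weight, rational in those of weight zero, and regular at the base value. At $c=0$, the linearization of $\Psi$ in $\varphi$ at the identity is the operator $\cK$ given, for a vector field $v$ and a matrix $a$, by
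\begin{equation}
\cK(v,a)(f)=\sum_lf_l(\chi+\partial)\Big(\sum_iv^i\chi_ie_l+\sum_pa_{lp}e_p\Big)\in\cO\otimes G,\qquad f=\sum_lf_le_l\in I_{\leq q}.
\end{equation}

\pf By the chain rule, $y_\mu$ is a linear combination of the $\bar y_\nu$. The coefficient of $\bar y_\nu$ is an isobaric polynomial of weight $|\mu|-|\nu|$ in $\partial X$, $A$ and their derivatives. Substitute this in the equations $f+c(f)$. To restore the form of Proposition 2.2 we must invert a block triangular matrix. Its diagonal blocks depend only on the variables of weight zero and are identity matrices at the base value. This proves (2).

Now take $c=0$, $X=x+\epsilon v$ and $A=id+\epsilon a$. To first order in $\epsilon$ we have $y=(1+\epsilon h)\bar y$ with $h=a+\sum v^id_i$, and the equation $f$ becomes $f+\epsilon fh$. The term $\epsilon(fh)_I$ is $\epsilon$ times an equation of the frozen system and can be subtracted. What remains is $f+\epsilon(fh)_B$, which is (3).
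\QED

Formula (3) shows that $\cL\cK=0$.

\stat{DEFINITION 2.4} A monomial $x^\mu$ occurring in a component of weight $s$ has {\it level} $|\mu|+s$. In particular $(v,a)$ has level $w$ when $v$ and $a$ are homogeneous polynomials of degrees $w+1$ and $w$. The operators $\cK$ and $\cL$ preserve levels. We denote by $H_w$ the part of level $w$ of $ker(\cL)/im(\cK)$, computed on polynomials.

\medskip
Since $c_0(0)=0$, the Taylor series of a coefficient vector has only terms of level $\geq1$.

\stat{LEMMA 2.5} Let $c$ and $c'$ be the coefficient vectors of two systems with symbol $G$, and let $w\geq1$. Suppose that their Taylor series agree in levels $<w$ and that $H_w=0$. Then there is $u=(v,a)$ of level $w$ such that $c^{\,id+u}$ and $c'$ agree in levels $\leq w$.

\pf The part of level $w$ of $Q(c,c)$ involves only the levels $1,\dots,w-1$ of $c$. By (1), the part of level $w$ of $c'-c$ is thus killed by $\cL$, and so equals $\cK u$ for some $u$ of level $w$.

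By Proposition 2.3, the right member of (2) for $\varphi=id+u$ is $c+\cK u$ plus terms containing either two factors coming from $u$, or one factor from $u$ and one from $c$. These terms have level $>w$. Composition with $X^{-1}$ also changes only levels $>w$.
\QED

\sect{3) TOOLS FROM MODULE THEORY}

In this section $k=\CC$. The definitions apply to a real symbol through its complexification. We set $\mathfrak a=ann(G)$ and denote by $V\subset\CC^n$ the zero set of $\mathfrak a$. For $\eta\in\CC^n$ we write $\partial_\eta=\sum\eta_i\,\partial/\partial\chi_i$.

\stat{DEFINITION 3.1} The symbol $G$ is {\it admissible} if the following three conditions hold.

\smallskip\noindent
(A1) $G$ is $r$-pure, that is, all its associated primes have codimension $r$. Moreover it satisfies $S_2$, that is, $depth(G_{\mathfrak p})\geq\min(2,\dim G_{\mathfrak p})$ for each prime $\mathfrak p\supset\mathfrak a$.

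\noindent
(A2) The ideal $\mathfrak a$ is radical.

\noindent
(A3) Multiplication gives a bijection from the linear forms onto the endomorphisms of $G$ of degree one.

\smallskip\noindent
The {\it resonance cone} of $G$ is
\[ \Sigma=\{\eta\in\CC^n\mid\dim(V\cap(V+\eta))\geq n-r-1\}. \]
It is a constructible set, stable under multiplication by complex numbers.

\medskip
For $m=1$ the endomorphism ring of $G=S/I$ is $G$ itself, so (A3) says only that there is no first order equation. Condition (A1) holds for complete intersections and for normal domains.

\stat{REMARK 3.2} Let $V$ be irreducible of dimension $\geq3$, let $\eta\neq0$ be resonant, and let $W$ be a component of $V\cap(V+\eta)$ of codimension $\leq1$ in $V$. If $W$ is not a cone, its multiples are dense in $V$, and the projection of $\PP V$ from $[\eta]$ is not generically injective. If $W$ is a cone, the lines of $\PP V$ through $[\eta]$ cover at least a divisor. A resonance therefore requires one of these two special configurations.

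\medskip
Let $\cK(\eta)$ and $\cL(\eta)$ be the matrices obtained from $\cK$ and $\cL$ by replacing each $\partial_i$ by $\eta_i$. The next statement is the key to the paper.

\stat{THEOREM 3.3} If $G$ is admissible and $\eta\notin\Sigma$, then $\cK(\eta)$ is injective and its image is the kernel of $\cL(\eta)$.

\pf Let $G_\eta$ be the vector space $G$, with $\chi_i$ acting as $\chi_i+\eta_i$. This module has support $V-\eta$ and satisfies (A1). As $\eta\notin\Sigma$, its depth is at least $2$ at every prime of its support which contains $\mathfrak a$. By the description of grade through extension modules ([1], Proposition 1.2.10),
\[ hom_S(G,G_\eta)=0,\qquad ext^1_S(G,G_\eta)=0. \]
Hence {\it every $S$-linear map $I\rightarrow G_\eta$ extends to $S^m$ in exactly one way}.

Let $\cL(\eta)c=0$. Then $c(\chi_if)=(\chi_i+\eta_i)c(f)$ for $f\in I_{<q}$. By the choice of $q$, the map $c$ extends to an $S$-linear map $I\rightarrow G_\eta$, and $c(I_j)\subset G_{\leq j}$ for all $j$. Let $h:S^m\rightarrow G_\eta$ be its extension. We have to bound the degrees of the elements $h(e_l)$, and we may assume $h\neq0$.

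Let $h_t:S^m\rightarrow G$ be the $S$-linear map, for the {\it usual} structure of $G$, which sends $e_l$ to the component of degree $t$ of $h(e_l)$. Let $\ell$ be the largest index with $h_\ell\neq0$. For $f\in I_j$, Taylor's formula gives
\[ c(f)=\sum_lf_l(\chi+\eta)h(e_l)=h_\ell(f)+\big[h_\ell(\partial_\eta f)+h_{\ell-1}(f)\big]+\dots \]
The two terms displayed have degrees $j+\ell$ and $j+\ell-1$, and the others have lower degrees.

Suppose that $\ell\geq2$. Then the bracket vanishes. Take $f=pe_l$ with $p\in\mathfrak a$ homogeneous. We have $h_{\ell-1}(f)=0$, and so $(\partial_\eta p)h_\ell(e_l)=0$. The non-zero submodule $im(h_\ell)$ of $G$ is thus killed by all the $\partial_\eta p$. By purity, these polynomials all vanish on some irreducible component $Z$ of $V$. Since $\mathfrak a$ is radical, the constant vector field $\eta$ is tangent to $Z$ at its general point. It follows that $Z+\eta=Z$, which contradicts $\eta\notin\Sigma$.

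Therefore $\ell\leq1$. The component of degree $j+1$ of $c(f)$ is $h_1(f)$, so $h_1(I)=0$ and $h_1$ induces an endomorphism of $G$ of degree one. By (A3) it is the multiplication by some $\sum v^i\chi_i$. As $G_0=\CC^m$, the map $h_0$ is given by a matrix $a$. Comparing with (3), we find $c=\cK(\eta)(v,a)$.

Finally, if $\cK(\eta)(v,a)=0$, the uniqueness of the extension gives $h_0=h_1=0$. Then $a=0$, and $v=0$ by (A3).
\QED

\stat{COROLLARY 3.4} Let $G$ be admissible. If $\Sigma=\{0\}$, then for all large $w$ we have $H_w=0$ and $\cK$ is injective in level $w$. If $\kappa=\dim\Sigma>0$, then $\dim H_w=O(w^{\kappa-1})$.

\pf The transposes of $\cL(\eta)$ and $\cK(\eta)$ form a complex $F_2\rightarrow F_1\rightarrow F_0\rightarrow0$ of finite free graded $\CC[\eta]$-modules, graded by the weights. Under the pairing $\langle p(\eta),g(x)\rangle=(p(\partial)g)(0)$, its part of degree $w$ is dual to the complex formed by $\cK$ and $\cL$ in level $w$.

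At a point outside $\Sigma$, the fibre of this complex is exact at $F_0$ and $F_1$ by Theorem 3.3. By Nakayama's lemma, $F_1\rightarrow F_0$ is a split epimorphism near this point, and $F_2$ maps onto its kernel there. The homology modules at $F_0$ and $F_1$ are thus finitely generated graded modules supported in $\Sigma$. The assertions follow by looking at their Hilbert functions.
\QED

The bound $O(w^{\kappa-1})$ is the number of Taylor coefficients of degree $w$ of finitely many functions of $\kappa$ variables. We now exhibit two large families with $\Sigma=\{0\}$.

\stat{PROPOSITION 3.5} Let $r\geq2$, $n\geq r+3$ and $2\leq a_1\leq\dots\leq a_r$ with $a_2\geq3$. For forms $f_1,\dots,f_r$ of these degrees in a non-empty Zariski open set, the symbol $G=S/(f_1,\dots,f_r)$ is admissible and $\Sigma=\{0\}$.

\pf When the $f_i$ define a smooth projective complete intersection, $G$ is a normal domain and is admissible. Let $W_\eta$ be the cone defined by all the $f_i$ and all the $\partial_\eta f_i$. The polynomial $f_i(\chi+\eta)-f_i(\chi)$ is $\partial_\eta f_i$ plus terms of lower degree. Hence $W_\eta$ contains the asymptotic cone of $V\cap(V-\eta)$, and it suffices to have
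\[ \dim W_\eta\leq n-r-2\qquad\mbox{for all }\eta\neq0. \]
This is an open condition on the $f_i$ because $\PP^{n-1}$ is complete. It remains to satisfy it once. We use twice the facts that $\partial_\eta:S_{a+1}\rightarrow S_a$ is onto and that $\binom{n-1}{2}>n-1$ for $n\geq5$.

First, for general $f_1$ all the $\partial_\eta f_1$ with $\eta\neq0$ are irreducible. This is clear if $a_1=2$. Otherwise set $a=a_1-1\geq2$. Since $b\mapsto\dim S_b$ is convex, the products of two forms of positive degrees, zero included, have dimension at most $n-1+\dim S_{a-1}$ in $S_a$. Their codimension is therefore at least
\[ \binom{n-2+a}{a}-n+1\ \geq\ \binom{n-1}{2}, \]
while $[\eta]$ depends on only $n-1$ parameters.

Second, fix such an $f_1$. The ring $S/(f_1,\partial_\eta f_1)$ contains a polynomial ring in $n-2$ linear forms, so its part of degree $a_2-1\geq2$ has dimension at least $\binom{n-1}{2}$. Hence a general $f_2$ satisfies $\partial_\eta f_2\notin(f_1,\partial_\eta f_1)$ for all $\eta\neq0$.

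The Picard group of a smooth complete intersection of dimension $\geq3$ is generated by the hyperplane class ([7], IV.3). By the Noether--Lefschetz theorem ([3]), the same holds for a very general complete intersection surface whose type is not $(2)$, $(3)$ or $(2,2)$. We may thus choose the $f_i$ with the two properties above and with $G$ factorial.

As $G$ and $S$ agree in degrees $<a_1$, the element $\partial_\eta f_1$ is irreducible in $G$, hence prime. It does not divide $\partial_\eta f_2$ in $G$, because $f_2,\dots,f_r$ have degrees $>a_2-1$. These two elements therefore cut out a subset of codimension $2$ in $V$.
\QED

\stat{PROPOSITION 3.6} Let $Y$ be a smooth connected projective variety of dimension $e\geq2$, with a very ample line bundle $\cO_Y(1)$. For $\nu$ large, let $G$ be the homogeneous coordinate ring of the embedding of $Y$ by the complete linear system of $\cO_Y(\nu)$. Then $G$ is admissible, $\Sigma=\{0\}$, and $H_w=0$ for all $w\geq1$.

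\pf For large $\nu$ the ring $G$ is a normal domain and the embedding is non-degenerate, so $G$ is admissible. For $\nu\geq3$, any four distinct points of $Y$ are linearly independent. It follows that $V\cap(V+\eta)$ is the line $\CC\eta$ if $0\neq\eta\in V$, and has at most two points if $\eta\notin V$. Since $\dim V\geq3$, we get $\Sigma=\{0\}$.

Next we show that, for large $\nu$,
\begin{equation}
H^1\big(Y,Sym^lT_Y(-\nu w)\big)=0\qquad\mbox{for all }w\geq1,\ \ 0\leq l\leq w+1.
\end{equation}
Choose $b\geq 0$ such that $\Omega_Y(b)$ is ample. The Serre dual of this group is
\[ H^{e-1}\big(Y,K_Y\otimes Sym^l(\Omega_Y(b))(\nu w-bl)\big), \]
where $e-1>0$ and $\nu w-bl\geq\nu-2b$ as soon as $\nu\geq2b$. Fujita's theorem ([9], Theorem 1.4.35) states that the bound in Serre's vanishing theorem can be chosen uniformly for all further twists by nef line bundles. Applied on the projective bundle of $\Omega_Y(b)$, it gives the vanishing for $l\geq l_0$, with $l_0$ independent of $\nu\geq 2b$ and $w$. For the finitely many $l<l_0$, Serre's theorem gives it when $\nu$ is large.

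Now identify $\CC[x]\otimes G$ with the space of differential operators from $S$ to $G$, by sending $x^\mu\otimes g$ to $g\,(\partial/\partial\chi)^\mu$. The action of $\chi_i+\partial_i$ becomes composition on the right with $\chi_i$. Let $c$ have level $w\geq1$ and satisfy $\cL c=0$. By the choice of $q$, it extends to an $S$-linear map, homogeneous of degree $-w$, from $I$ to the operators of order $\leq w$. We look for an operator $h$ of order $\leq w+1$ such that
\begin{equation}
c(f)=h\circ f\qquad\mbox{for all }f\in I.
\end{equation}

The operators of bounded order form a coherent sheaf on $V$, so the problem can be localized. Near a point of the smooth variety $U=V-\{0\}$, choose \'etale coordinates $(t,z)$ on $\CC^n$ such that $z_1,\dots,z_r$ generate $I$. An operator is a polynomial in $\partial/\partial t$ and $\zeta=\partial/\partial z$ with coefficients in $\cO_U$, and right composition with $z_j$ is differentiation with respect to $\zeta_j$. We have $c(z_i)\circ z_j=c(z_j)\circ z_i$. The Poincar\'e lemma for polynomials thus gives a local solution of (5) of order $\leq w+1$.

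Two local solutions differ by an operator not involving $\zeta$, that is, by a differential operator on $U$ of order $\leq w+1$. The obstruction to solving (5) on $U$ lies in the part of degree $-w$ of the first cohomology group of the sheaf of these operators. This sheaf is filtered with quotients $Sym^jT_U$ for $j\leq w+1$. Moreover $T_U$ is an extension of the pull-back of $T_Y$ by the trivial line bundle spanned by the Euler field. The obstruction group therefore vanishes by (4).

We obtain a solution $h$ on $U$. Its coefficients lie in $G$ by normality, and we may replace it by its component of degree $-w$. A term $g\,(\partial/\partial\chi)^\mu$ of $h$ then has $deg(g)=|\mu|-w\in\{0,1\}$. This means that $h=a(x)+\sum v^i(x)\chi_i$ with $(v,a)$ of level $w$, and (5) reads $c=\cK(v,a)$.
\QED

\sect{4) MOTIVATION}

Let $P_1,\dots,P_r$ be scalar operators of orders $a_1,\dots,a_r$ whose symbols $f_i$ at $0$ form a regular sequence. We call them {\it compatible} if
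\[ [P_i,P_j]=\sum_lA_{ij}^lP_l,\qquad ord(A^l_{ij})\leq a_i+a_j-a_l-1. \]
Commuting operators are compatible. The condition says that the Koszul relations between the symbols lift to the operators. The equations $P_iy=0$ then form a system in the sense of Definition 2.1, with symbol $S/(f_1,\dots,f_r)$ ([8], Corollary 1).

\stat{EXAMPLE 4.1} {\it Resonances can carry arbitrary functions.} The two operators of Example 1.1 commute. Their symbols define a smooth intersection of two quadrics, so $G$ is admissible. The covector $\eta=(1,0,\dots,0)$ is resonant, since $V+\eta$ contains the divisor $\chi_1=1/2$ of $V$.

Let $u_1$ be a non-zero germ with zero Taylor series, and let the other $u_i$ vanish. Suppose that the system is equivalent to the frozen one. The Jacobian matrix of the equivalence preserves $V$, and the projective automorphism group of $\PP V$ is finite. Hence $\partial X=\rho(x)\gamma$ with $\gamma$ constant, and the symmetry of second derivatives forces $\rho$ to be constant. After composing with a linear automorphism of the frozen system, we have $X=x$. Then $A^{-1}(\Delta+u_1)A=\Delta$, where $\Delta=\sum d_i^2$. The first order terms show that $A$ is constant, and so $u_1=0$, a contradiction.

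In particular, the condition $a_2\geq3$ in Proposition 3.5 cannot simply be removed.

\stat{EXAMPLE 4.2} {\it Absence of resonance does not imply constant coefficients.} Take general $f_1,f_2$ as in Proposition 3.5, with $3\leq a_1<a_2$. Let $g\notin(f_1)$ be a form of degree $a_2-1$ and set
\[ P_1=f_1(d),\qquad P_2=f_2(d)+g(d)\sum_ix^id_i. \]
Then $[P_1,P_2]=a_1g(d)P_1$, so the operators are compatible. The symbol ideal at $x$ is $I(x)=(f_1,f_2+(x\cdot\chi)g)$.

If the coefficients could be made constant, we would have $I(x)=\gamma(x)I(0)$ for a continuous family of linear maps with $\gamma(0)=id$. These maps preserve the smooth hypersurface $f_1=0$ of degree $\geq3$, so they are scalars. Thus $(x\cdot\chi)g$ lies in the prime ideal $I(0)$, which is impossible. This gives the systems announced in Example 1.2.

\stat{EXAMPLE 4.3} {\it Condition} (A3) {\it is needed.} Take a real frozen system as in Proposition 3.5. Transform it by a smooth diffeomorphism which is tangent to the identity to infinite order at $0$, but whose Jacobian fails to preserve $V$ at points arbitrarily close to $0$. The direct sum of the two systems satisfies (A1), (A2) and $\Sigma=\{0\}$. It has the same Taylor series as its own frozen system. The two are not equivalent, because the direct sum has a reducible characteristic cone at those points.

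\stat{EXAMPLE 4.4} {\it The Cauchy--Riemann system.} Regard $\bar\partial y=0$ on $\RR^n$, with $n\geq4$ even, as a real system with $m=2$. Its complexified symbol is the direct sum of the coordinate rings of two conjugate complementary subspaces $V'$ and $V''$, and is admissible. Since $V'\cap(V''+\eta)$ is a point, we have $\Sigma=V'\cup V''$. There are complex resonances, but no non-zero real one.

\stat{PROBLEM} Can an admissible symbol without resonance occur in systems which depend on arbitrary functions, or which are not analytic in any coordinates?

\sect{5) ANALYTICITY AND FINITE DETERMINACY}

We show that the answer is negative on both counts, and we begin with the real resonances.

\stat{THEOREM 5.1} Let a real smooth system have an admissible symbol with $\Sigma\cap\RR^n=\{0\}$. Then it is equivalent to a real analytic system.

\medskip
We use the following classical facts on square systems which are elliptic in the sense of Douglis and Nirenberg ([5]; [14]; [15], Chapter 6).

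\smallskip\noindent
(E1) A linear system with constant coefficients, equal to its principal part, has a bounded right inverse between the corresponding H\"older spaces on a closed ball. It is obtained by extension and convolution with a fundamental solution.

\noindent
(E2) Consider a smooth nonlinear system, and a solution which has H\"older continuous derivatives up to the orders prescribed by the weights. If the linearization along this solution is elliptic, the solution is smooth in the interior. If the system is analytic, so is the solution.

\pf Let $\theta\neq0$ be real. Since $\Sigma$ is a complex cone, Theorem 3.3 applies to $\eta=\sqrt{-1}\,\theta$. We use Euclidean structures for which the different weights are orthogonal, and a star denotes the formal adjoint.

\step{1} {\it An elliptic operator on transformations.} Let $W$ act on the component $c_s$ as $(-\Delta)^{q-s}$, and set $\Lambda=\cK^*W$. Denote by $w_\alpha\in\{-1,0\}$ the weight of the component $\varphi_\alpha$ of $\varphi=(X,A)$.

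The entries of $\cK$ from $\varphi_\alpha$ to $c_s$ are homogeneous of order $s-w_\alpha$. Hence $(\Lambda c)_\alpha$ is isobaric of weight $2q-w_\alpha$, and the entry $(\alpha,\beta)$ of $\Lambda\cK$ is homogeneous of order $2q-w_\alpha-w_\beta$. As $\cK(\sqrt{-1}\,\theta)$ is injective, the symbol of $\Lambda\cK$ is positive definite. Thus $\Lambda\cK$ is elliptic.

\step{2} {\it Choice of the variables and unknowns.} We solve the equation $\Lambda c^\varphi=0$, where the derivatives are taken with respect to $X$. We express these derivatives through $\partial/\partial x$ and the inverse of $\partial X$. By (2), the equation becomes a square system $F(\varphi,c)=0$ in the variables $x$. Its component $F_\alpha$ is a rational function of the jets of $\varphi$ and $c$. It is isobaric of weight $2q-w_\alpha$, and its denominator has weight zero and does not vanish at the base value.

Fix an integer $p\geq2q+2$ and $0<\gamma<1$. On the closed unit ball, $F$ defines a continuously differentiable map, near $(id,0)$, for the spaces
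\[ \varphi_\beta\in C^{p-w_\beta,\gamma},\qquad c_s\in C^{p-s,\gamma},\qquad F_\alpha\in C^{p-2q+w_\alpha,\gamma}. \]
We have $F(id,0)=0$, and the derivative with respect to $\varphi$ at this point is $\Lambda\cK$. By (E1) and the implicit function theorem, the equation $F(\varphi,c)=0$ has a solution for every small $c$, and this solution tends to $id$ as $c$ tends to $0$.

A dilation replaces $c_s(x)$ by $t^sc_s(tx)$. Since $c_0(0)=0$, this tends to $0$ with all its derivatives on the unit ball as $t\rightarrow0$. We may therefore assume that $c$ is as small as we wish, and we obtain $\varphi$.

By the weights, the principal part of the linearization of $F$ along $\varphi$ depends only on the variables of weight zero. These are close to the base value, so the linearization is elliptic. By (E2), $\varphi$ is smooth. We have found an equivalent smooth system, with coefficients $b=c^\varphi$, such that $b_0$ is as small as we wish and
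\begin{equation}
\cL b-Q(b,b)=0,\qquad\Lambda b=0.
\end{equation}

\step{3} {\it The new coefficients are analytic.} Write (6) as ${\cal N}(b)=0$, with linear part ${\cal N}_0=(\cL,\Lambda)$. The symbol of ${\cal N}_0$ is injective at $\eta=\sqrt{-1}\,\theta$. Indeed, a vector killed by $\cL(\eta)$ has the form $\cK(\eta)u$ by Theorem 3.3. If it is also killed by $\Lambda(\eta)$, then $u=0$ by Step 1.

The components of ${\cal N}(b)$ are isobaric of weights $t\leq2q+1$. Let $W'$ act on a component of weight $t$ as $(-\Delta)^{2q+1-t}$. Then $b$ satisfies the square system
\[ {\cal N}_0^*\,W'\,{\cal N}(b)=0, \]
which is polynomial in $b$ and its derivatives. In the equations indexed by $C_s$, the unknown $b_{s'}$ occurs with order at most $4q+2-s-s'$. The linear part ${\cal N}_0^*W'{\cal N}_0$ has a positive definite symbol.

A quadratic term contributes to the principal part of the linearization only when its other factor has weight zero, that is, when this factor is a component of $b_0$. As $b_0$ is small, the system is elliptic along $b$. By (E2), $b$ is analytic.
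\QED

Composing with an affine change of $X$ and a constant matrix preserves analyticity. The equivalence in Theorem 5.1 may thus be taken {\it normalized}, by which we mean that $X(0)=0$, $\partial X(0)=id$ and $A(0)=id$.

\stat{COROLLARY 5.2} Assume in addition that the system is elliptic, that is, $V\cap\RR^n=\{0\}$. Then the Janet sequence of any involutive prolongation of the system is locally exact on smooth sections near $0$.

\pf Local exactness is invariant under equivalence. For elliptic systems with analytic coefficients it is a theorem of Spencer ([17]; [2], Chapter X).
\QED

\stat{THEOREM 5.3} Let $G$ be admissible with $\Sigma=\{0\}$. There is an integer $N$ with the following property: two systems with symbol $G$ whose coefficient vectors have the same Taylor polynomial of degree $N$ at $0$ are equivalent. This holds for real smooth, real analytic and holomorphic systems, with an equivalence of the same class.

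More precisely, if $H_w=0$ for all $w>N$, it is enough that the Taylor series agree in levels $\leq N$.

\pf An integer $N$ with $H_w=0$ for all $w>N$ exists by Corollary 3.4. A term of level $\leq N$ has degree $\leq N$, so it suffices to prove the last assertion. Let $c$ and $c'$ be the two coefficient vectors.

\step{1} {\it Formal equivalence.} Apply Lemma 2.5 successively for $w=N+1,N+2,\dots$ The levels of the transformations tend to infinity, so their composition converges as a formal power series. This gives a normalized formal transformation $\varphi$ such that $c^\varphi=c'$ as formal power series.

\step{2} {\it Convergence.} We claim that, if $c$ and $c'$ are analytic, every normalized formal $\varphi$ with $c^\varphi=c'$ converges. By Corollary 3.4, choose $w\geq q$ such that $\cK$ is injective in level $w$. By (2),
\[ \Psi_s\big(c(x),\partial_\mu X,\partial_\nu A\big)-c'_s(X)=0. \]
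Apply all the derivatives of order $w-s$ to this equation, for each $s$. We obtain analytic equations in $x$ and in the jets of $\varphi$ of weight $\leq w$.

The term $c'_s(X)$ contributes only jets of weight $<w$. Since $\Psi_s$ is isobaric, the equations are affine in the jets of weight exactly $w$, with a matrix depending only on $(\partial X,A,c_0)$. At the base value this is the matrix of $\cK$ in level $w$. It is injective there, so it has an analytic left inverse nearby.

The jets of weight $w$ are therefore analytic functions of $x$ and of the vector $z$ of jets of weight $<w$. Thus $z$ is a formal solution of an analytic system $\partial_iz=Z_i(x,z)$. It follows that $z$ is the Taylor series in $x$ of the value at $t=1$ of the solution of
\[ \frac{d\zeta}{dt}=\sum_ix^iZ_i(tx,\zeta),\qquad\zeta(0)=z(0). \]
This value is analytic for small $x$. The claim is proved, and so is the theorem for analytic and holomorphic systems.

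\step{3} {\it Smooth systems.} By Theorem 5.1 there are normalized smooth transformations taking $c$ and $c'$ to analytic coefficient vectors $b$ and $b'$. Composing their Taylor series with the formal transformation of Step 1, we get a normalized formal equivalence between $b$ and $b'$. It converges by Step 2. Hence $b$ and $b'$ are equivalent, and so are $c$ and $c'$.
\QED

\stat{COROLLARY 5.4} Let $r\geq2$, $n\geq r+3$ and $2\leq a_1\leq\dots\leq a_r$ with $a_2\geq3$. Let $P_1,\dots,P_r$ be compatible scalar operators of these orders with real smooth coefficients, for instance commuting operators. Suppose that their symbols at $0$ lie in the Zariski open set of Proposition 3.5. Then the system $P_1y=\dots=P_ry=0$ is equivalent to an analytic system. Among compatible systems of these orders, it is determined up to equivalence by a finite jet of the $P_i$ at $0$, whose order depends only on the symbols at $0$.

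\pf Combine Proposition 3.5 with Theorems 5.1 and 5.3. The coefficient vector is obtained by linear algebra from the operators $d_\mu P_i$ of order $\leq q$. Its jet of order $N$ therefore depends only on the jets of order $N+q$ of the coefficients of the $P_i$.
\QED

\stat{THEOREM 5.5} Let $Y$ be a smooth connected complex projective variety of dimension at least $2$, with a very ample line bundle $\cO_Y(1)$. There is $\nu_0$ such that the following holds for $\nu\geq\nu_0$. Consider a real smooth, real analytic or holomorphic system for one unknown. If its complexified symbol ideal at $0$ is the ideal of $Y$ embedded by the complete linear system of $\cO_Y(\nu)$, then the system is equivalent to its frozen system.

\pf By Proposition 3.6 we may apply the last assertion of Theorem 5.3 with $N=0$. A coefficient vector has no term of level $0$, so it agrees with $c'=0$ in that level.
\QED

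\stat{COROLLARY 5.6} The differential module $M$ of a system as in Theorem 5.5, of codimension $r$, has a relative parametrization. In suitable variables there are homogeneous polynomials $g_1,\dots,g_l$ and a regular sequence of homogeneous polynomials $p_1,\dots,p_r$ such that
\[ y=\sum_{j=1}^lg_j(d)z^j,\qquad p_1(d)z^j=\dots=p_r(d)z^j=0 \]
defines an embedding of $M$ into $L=(D/(Dp_1+\dots+Dp_r))^l$. The module $L$ has a free resolution with $r$ operators.

\pf By Theorem 5.5 we may assume that $M=D\otimes_SG$ with $G=S/I$, where $S$ is identified with $k[d]$. What follows is Macaulay's residuation ([10]). Choose a homogeneous regular sequence $p_1,\dots,p_r$ in $I$, and let $g_1,\dots,g_l$ generate the residual ideal $(p):I$. Since $I$ is unmixed of codimension $r$ and $S/(p)$ is Gorenstein, we have $(p):((p):I)=I$. Hence $1\mapsto(g_1,\dots,g_l)$ embeds $G$ into the $r$-pure module $(S/(p))^l$.

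The ring $D=\cO\otimes_kS$ is a free right $S$-module. Tensoring with it preserves this embedding, as well as the Koszul resolution of $S/(p)$.
\QED

\sect{6) CONCLUSION}

For an admissible symbol, the freedom left to the coefficients of a formally integrable linear system is bounded by the way the characteristic cone meets its own translates. Without real resonance, smooth coefficients can be made analytic. Without complex resonance, the system is determined by finitely many constants. For the high Veronese embeddings of Theorem 5.5 no constant is left, and the theory of Macaulay applies to variable coefficients after a change of variables. Example 4.2 shows that non-resonant systems can have truly variable coefficients. The present arguments do not decide whether every such system has a relative parametrization.

\sect{7) BIBLIOGRAPHY}

\noindent
[1] W. BRUNS, J. HERZOG: Cohen--Macaulay Rings, Cambridge University Press, 1993.

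\noindent
[2] R.L. BRYANT, S.S. CHERN, R.B. GARDNER, H.L. GOLDSCHMIDT, P.A. GRIFFITHS: Exterior Differential Systems, Springer, 1991.

\noindent
[3] P. DELIGNE: Le th\'eor\`eme de Noether, SGA 7 II, Expos\'e XIX, Lecture Notes in Math. 340, Springer, 1973.

\noindent
[4] D. DETURCK, J. KAZDAN: Some Regularity Theorems in Riemannian Geometry, Ann. Sci. \'Ecole Norm. Sup., 14, 1981, 249-260.

\noindent
[5] A. DOUGLIS, L. NIRENBERG: Interior Estimates for Elliptic Systems of Partial Differential Equations, Comm. Pure Appl. Math., 8, 1955, 503-538.

\noindent
[6] B. FU, J.-M. HWANG: Isotrivial VMRT-Structures of Complete Intersection Type, Asian J. Math., 22, 2018.

\noindent
[7] R. HARTSHORNE: Ample Subvarieties of Algebraic Varieties, Lecture Notes in Math. 156, Springer, 1970.

\noindent
[8] B. KRUGLIKOV, V. LYCHAGIN: Compatibility, Multi-Brackets and Integrability of Systems of PDEs, Acta Appl. Math., 109, 2010 (arXiv:math/0610930).

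\noindent
[9] R. LAZARSFELD: Positivity in Algebraic Geometry I, Springer, 2004.

\noindent
[10] F.S. MACAULAY: The Algebraic Theory of Modular Systems, Cambridge University Press, 1916.

\noindent
[11] B. MALGRANGE: Sur l'int\'egrabilit\'e des structures presque-complexes, Symposia Mathematica II, Academic Press, 1969, 289-296.

\noindent
[12] B. MALGRANGE: \'Equations de Lie I, II, J. Differential Geometry, 6, 1972, 503-522 and 7, 1972, 117-141.

\noindent
[13] S.A. MERKULOV: Existence and Geometry of Legendre Moduli Spaces, Math. Z., 226, 1997, 211-265.

\noindent
[14] C.B. MORREY: On the Analyticity of the Solutions of Analytic Non-Linear Elliptic Systems of Partial Differential Equations I, Amer. J. Math., 80, 1958, 198-218.

\noindent
[15] C.B. MORREY: Multiple Integrals in the Calculus of Variations, Springer, 1966.

\noindent
[16] J.-F. POMMARET: Relative Parametrization of Linear Multidimensional Systems, arXiv:1212.4590, 2012.

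\noindent
[17] D.C. SPENCER: Overdetermined Systems of Linear Partial Differential Equations, Bull. Amer. Math. Soc., 75, 1969, 179-239.

\noindent
[18] V.E. ZAKHAROV, E.I. SCHULMAN: Degenerative Dispersion Laws, Motion Invariants and Kinetic Equations, Physica D, 1, 1980, 192-202.

\end{document}
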